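# A Geometric-Mean Law for Clustered Switchback Designs Under Spatio-temporal Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ individuals on a graph are followed for $T$ rounds. Treatments spill over to neighbors and carry over through hidden, non-stationary Markov chains with mixing time $\tau$. Jia, Kallus and Yu estimate the global average treatment effect in this model by redrawing a spatial design independently in each time block. We determine how far their bounds on the mean squared error (MSE) can be improved.

For every graph, every spatial design with positive exposure probabilities, and $T$ above an explicit threshold, the minimax MSE over all block lengths and all estimators is $(\tau/T)\sqrt{V_1V_2}$, up to a factor $O(\log NT)$. Here $V_1$ and $V_2$ are the best variances of unbiased linear estimators that use the individuals exposed in one draw and in two independent draws.

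For a fixed clustering of cluster degree $d$, the known factor $2^{2d}$ improves to $2^{3d/2}$. For graphs of degree $D$ and growth coefficient $\kappa$, a two-scale random clustering improves $D^3\kappa^5$ to $D\kappa^2$. On worst-case graphs, with $N$ and $T$ large enough, both exponents are optimal within their design families. A design that alternates between two spatial distributions achieves $D\kappa$. Redrawing from a single distribution therefore loses a factor $\kappa$ in the worst case, up to logarithms.

**Keywords:** Switchback Experiments, Network Interference, Minimax Lower Bounds, Clustered Randomization

## 1 Introduction

Experiments on online platforms often face two kinds of interference at once. An individual responds to the treatments of its neighbors, and it keeps responding after those treatments have changed. Graph cluster randomization addresses the first problem [19, 20], and switchback designs address the second [2, 9].

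Jia, Kallus and Yu [10] analyze the combination. They cut the horizon into blocks, draw a new cluster-randomized assignment in each block, and apply a truncated Horvitz–Thompson (HT) estimator. With blocks of length $\widetilde\Theta(\tau)$, their MSE bound is $\widetilde O(\tau/T)$ times a spatial factor.

That factor is larger than its one-period counterpart. An outcome just after a switch is usable only if its neighborhood had the same arm in two consecutive blocks, so exposure probabilities get squared. A fixed clustering pays $2^{2d}$ instead of $2^d$, and a random clustering pays $D^3\kappa^5$ instead of $D^2\kappa^4$. How much of this loss can a better estimator, block length or spatial design remove?

### 1.1 Our Contributions

Call a design *resampled* if its blocks receive independent draws from one spatial distribution. All designs analyzed in [10] are of this kind. Our main theorem shows that, for any graph, any spatial distribution with positive exposure probabilities, and a long enough horizon,
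$$
\min_{\text{block length}}\ \inf_{\text{estimator}}\ \sup_{\text{instance}}\ \mathrm{MSE}
=\widetilde\Theta\Big(\frac{\tau}{T}\sqrt{V_1V_2}\Big).
$$
The rate is attained by blocks of length $\widetilde\Theta(\tau\sqrt{V_2/V_1})$, which can be far longer than the mixing time. We then optimize the spatial design.

1. **Fixed clusterings.** Longer blocks reduce $2^{2d}$ to $2^{3d/2}$ with no change of estimator. On some $D$-regular graphs, no clustering, block length or estimator avoids a factor $2^{3D/2}$.
2. **Arbitrary spatial designs.** A random clustering with two scales achieves $D\kappa^2$. On some graphs no resampled design does better, apart from logarithms, even with random block lengths.
3. **The cost of resampling.** Alternating between two spatial distributions achieves $D\kappa$. Apart from logarithms, this is the worst-case rate over all non-adaptive designs.

| Interference graph | Design family | Bound in [10] | Upper bound | Lower bound |
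|---|---|---|---|---|
| Degree $D$ | Fixed clustering, fair coins | $D^2\,2^{2D}$ | $D^2\,2^{3D/2}$ | $2^{3D/2}$ |
| Degree $D$, growth $\kappa$ | Resampled | $D^3\kappa^5$ | $D\kappa^2$ | $D\kappa^2/\log^{3/2}\kappa$ |
| Degree $D$, growth $\kappa$ | Non-adaptive | $D^3\kappa^5$ | $D\kappa$ | $D\kappa/\log\kappa$ |

**Table 1: Worst-case MSE in units of $\tau/(NT)$.** Upper bounds omit a factor $\log(NT)$. Lower bounds hold for all estimators. The first needs $D\ge10$ and $T\ge2^{4D}\tau$. The other two need $\kappa_0\le\kappa\le D$ for a constant $\kappa_0$, $N\ge D\kappa^3$ and $T\ge4\kappa\tau$.

### 1.2 Related Work

**Temporal Interference.** For one unit with finite carryover, Bojinov, Simchi-Levi and Zhao [2] find that the best regular switchback has blocks about as long as the carryover. Hu [8] improves the constant using random durations. Hu and Wager [9] analyze switchbacks under the mixing condition used here. For one unit and a fair coin, $V_1$ and $V_2$ are both constants, so the effect we study does not arise.

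**Network Interference.** Restricted growth and graph cluster randomization are due to Ugander et al. [19], and random clusterings to Ugander and Yin [20]. The conflict graph design of Kandiros et al. [12] has one-period variance $O(D\kappa/N)$ on these graphs. Kandiros, Harshaw and Sävje [11] and Karwa and Airoldi [13] prove one-period minimax lower bounds. Like [11], we use graphs on which few exposures can occur together. We also need to control the overlap of two draws, and the trade-off with block length.

**Spatio-temporal Interference.** The closest work is [10]. Other designs for panels appear in [5, 14, 16], under different models. A remark in [10] proposes redrawing the conflict graph design in each block to obtain a bound of product form. Theorem 3 shows that the spatial factor in such a bound cannot in general be the one-period rate.

**Techniques.** The fine scale of our design is a simplified conflict graph design, and weighting by a convenient sub-event of exposure also comes from [12]. The coarse scale is random-order ball carving [3], a two-hop version of the clustering in [20]. Overlaying a sparse layer on a clustering is reminiscent of hole punching [6]. Lemma 1 uses the Gaussian sign argument of Rietz and Nesterov [15, 17]; Chen, Valiant and Valiant [4] brought the associated semidefinite relaxation to mean estimation. We claim no novelty for these devices.

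## 2 Model Setup and Experimental Design

We work in the model of [10]. The assignment $W\in\{0,1\}^{N\times T}$ is drawn before the experiment starts. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.1 Spatial Interference and Markovian Dynamics

Let $G$ be a known graph on a set $U$ of $N$ individuals. Write $B_j(i)$ for the ball of radius $j$ around $i$, and $\mathcal N(i)=B_1(i)$. Individual $i$ is *exposed to arm $a$* when all of $\mathcal N(i)$ receives $a$. It has an unobserved state $S_{it}$.

**Assumption 1 (Outcomes).** We have $Y_{it}=\mu_{it}(S_{it},W_{\mathcal N(i),t})+\epsilon_{it}$, where $\mu_{it}$ takes values in $[0,1]$. Given the states and $W$, the $\epsilon_{it}$ are uncorrelated, with mean zero and variance at most $1$.

**Assumption 2 (Transitions).** Given $W$, the state sequences of different individuals are independent Markov chains whose initial laws do not depend on $W$. The kernel from round $t$ to $t+1$ is $P_{it}^w$, where $w=W_{\mathcal N(i),t}$.

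**Assumption 3 (Rapid Mixing).** For a known $\tau\ge1$, all kernels and all distributions $f,f'$ satisfy $d_{\rm TV}(fP_{it}^w,f'P_{it}^w)\le e^{-1/\tau}d_{\rm TV}(f,f')$.

### 2.2 GATE Estimand and Minimax Risk

The global average treatment effect (GATE) is
$$
\Delta=\frac1{NT}\sum_{i,t}\big(\mathbb E[Y_{it}\mid W=\mathbf 1]-\mathbb E[Y_{it}\mid W=\mathbf 0]\big).
$$
The *minimax risk* of a design is $R=\inf_{\widehat\Delta}\sup\mathbb E(\widehat\Delta-\Delta)^2$. The infimum is over all estimators, which may use $Y$ and all the randomness of the design. The supremum is over all instances on $G$ that satisfy Assumptions 1–3.

### 2.3 Resampled Switchback Designs

**Definition 1.** A *spatial design* is a distribution $\pi$ on $\{0,1\}^U$. The *resampled design* $(\pi,\ell)$ cuts $[T]$ into blocks of length $\ell$, the last possibly shorter. Throughout block $j$ it applies $Z_j$, where $Z_1,Z_2,\dots$ are independent draws from $\pi$. We denote its minimax risk by $R(\pi,\ell)$.

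For a partition $\Pi$ of $U$, let $\pi_\Pi$ give each cluster an independent fair coin. Then $(\pi_\Pi,\ell)$ is the Bernoulli clustered switchback design of [10]. We write $p$ for the smallest probability under $\pi$ that a given individual is exposed to a given arm.

### 2.4 One-block and Two-block Variances

**Definition 2.** Let $k\in\{1,2\}$. A system of *$k$-block weights for arm $a$* is a vector $w\in\mathbb R^U$ that is a function of $k$ independent draws and has two properties. First, $\mathbb Ew_i=1$ for all $i$. Second, $w_i=0$ unless $i$ is exposed to $a$ in all $k$ draws. For $p>0$, set
$$
v(w)=\max_{y\in[-1,1]^U}\mathrm{Var}\Big(\frac1N\sum_iw_iy_i\Big),\qquad
V_k^a=\inf_w v(w),\qquad V_k=\max\{V_k^0,V_k^1\}.
$$

The HT weights are one example. Weights may also depend on auxiliary variables used to generate the draws, since conditioning on the draws preserves both properties and does not increase $v$. Conditioning on one of two draws shows in the same way that $V_1\le V_2$.

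Let $p_{ia}$ be the probability that $i$ is exposed to $a$. Taking $y$ to be random signs, and then using Cauchy–Schwarz, gives
$$
v(w)\ge\frac1{N^2}\sum_i\mathrm{Var}(w_i)\ge\frac1{N^2}\sum_i\big(p_{ia}^{-k}-1\big).\tag{1}
$$
Since $p_{i0}+p_{i1}\le1$, summing (1) over the arms gives $V_1\ge1/N$.

### 2.5 Time Truncated Weighted Estimator

Put $r=\lceil\tau\log(eNT)\rceil$ and suppose $\ell\ge r$. The first $r$ rounds of each block other than the first are *boundary rounds*. The remaining rounds are *interior*.

In an interior round, let $\omega^a_{it}$ be a one-block weight for arm $a$, evaluated at the current draw. In a boundary round, let it be a two-block weight, evaluated at the previous and current draws. Define
$$
\widehat\Delta=\frac1{NT}\sum_{i,t}(\omega^1_{it}-\omega^0_{it})Y_{it}.\tag{2}
$$
With HT weights, this is the radius-$r$ truncated HT estimator of [10].

## 3 Main Result

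**Theorem 1 (Geometric-Mean Law).** *Let $G$ be any graph and $\pi$ any spatial design with $p>0$. Put $\lambda=\sqrt{V_2/V_1}$. If $T\ge8\lambda\tau/p^2$, then*
$$
\frac\tau T\sqrt{V_1V_2}\ \lesssim\ \min_{\ell\ge1}R(\pi,\ell)\ \lesssim\ \frac{\tau\log(eNT)}T\sqrt{V_1V_2}.
$$
*The upper bound holds for every $T$, with $\ell=\lceil\lambda r\rceil$.*

Long blocks give few independent draws, which costs $\ell V_1/T$. Short blocks give many boundaries, each of which costs about $\tau^2V_2/T^2$. The next two propositions make these costs precise.

**Proposition 1 (Upper Bound).** *Let blocks of length $\ell\ge r$ receive independent draws, not necessarily identically distributed. Let $1/N\le v_1\le v_2$, and suppose that every system of $k$-block weights used in (2) has $v(w)\le v_k$. Then*
$$
\mathrm{MSE}(\widehat\Delta)\lesssim\frac1T\Big(\ell v_1+\frac{r^2}\ell v_2\Big).
$$

**Proposition 2 (Lower Bound).** *Let $p>0$, $1\le\ell\le T$ and $L=\ell+\tau$. Then*
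$$
R(\pi,\ell)\gtrsim\frac{V_1}{\max\{T/\ell,\ 1/p\}}.\tag{3}
$$
*If $T\ge4L$, then also*
$$
R(\pi,\ell)\gtrsim\frac{\tau^2}{L^2}\cdot\frac{V_2}{\max\{T/L,\ 1/p^2\}}.\tag{4}
$$

The proofs are in Appendices A and B. All our lower bounds use instances with two states and no observation noise.

*Proof of Theorem 1.* The upper bound is Proposition 1 with $v_k=2V_k$. For the lower bound we may assume $\ell\le T$. If $\ell\ge\lambda\tau$, the denominator in (3) is at most $T/(\lambda\tau)$, so $R\gtrsim\lambda\tau V_1/T$. If $\ell<\lambda\tau$, then $L\le2\lambda\tau$ and $T\ge4L/p^2$. So (4) gives $R\gtrsim\tau^2V_2/(LT)\gtrsim\tau V_2/(\lambda T)$. Both bounds equal $\tau\sqrt{V_1V_2}/T$. ∎

### 3.1 Fixed Clusterings

The *cluster degree* $d_\Pi(i)$ is the number of clusters that meet $\mathcal N(i)$. Let $d=\max_id_\Pi(i)$. Let $E_\Pi$ be the set of ordered pairs $(i,i')$, including $i=i'$, whose neighborhoods meet a common cluster.

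**Corollary 1.** *For any graph and clustering, the truncated HT estimator with $\ell=\lceil2^{d/2}r\rceil$ satisfies*
$$
\mathrm{MSE}(\widehat\Delta)\lesssim\frac rT\cdot\frac{2^{3d/2}|E_\Pi|}{N^2}.
$$

*Proof.* The $k$-block HT weights have second moments at most $2^{kd}$, and they are independent for pairs outside $E_\Pi$. Hence
$$
v(w)\le2^{kd}|E_\Pi|/N^2.\tag{5}
$$
Apply Proposition 1. ∎

Corollary 1 of [10] takes $\ell=r$ and has $2^{2d}$ in place of $2^{3d/2}$. The longer blocks are needed for this gain. If all cluster degrees equal $d$, then $V_2\ge(2^{2d}-1)/N$ by (1). So by (4), for large $T$ no estimator avoids the factor $2^{2d}$ at $\ell=r$.

On a graph of maximum degree $D$, singleton clusters now give MSE $O(D^22^{3D/2}r/(NT))$. The exponent cannot be lowered.

**Theorem 2 (Bounded-degree Graphs).** *For each $D\ge10$ there is a $D$-regular graph with $\log N=O(D^2\log D)$ that has the following property. If $T\ge2^{4D}\tau$, then every clustering $\Pi$ and block length $\ell$ satisfy*
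$$
R(\pi_\Pi,\ell)\gtrsim\frac{2^{3D/2}\,\tau}{NT}.
$$
*The same bound holds on any disjoint union of copies of this graph.*

The proof is in Appendix C.

### 3.2 Extensions Beyond Fixed Clusterings

A graph has *$\kappa$-restricted growth* if $|B_{j+1}(i)|\le\kappa|B_j(i)|$ for all $i$ and all $j\ge1$. Let $\mathcal G(D,\kappa)$ be the class of such graphs with maximum degree at most $D$, where $D,\kappa\ge1$.

**Definition 3 (Two-scale Clustering).** Make each vertex a *seed* independently with probability $\eta=1/(2(D+1)\kappa)$. Independently, rank the vertices uniformly at random.

- If $B_1(u)$ contains a seed, then $u$ joins the *fine cluster* of the seed in $B_1(u)$ with the smallest index.
- Otherwise $u$ joins the *coarse cluster* of the top-ranked vertex of $B_2(u)$.

Each fine cluster and each coarse cluster receives an independent fair coin.

Fine clusters give exposures that are rare but weakly correlated. Coarse clusters expose each individual with probability $\Omega(\kappa^{-2})$, whatever the degree. In boundary rounds we pair a fine exposure in one block with a coarse exposure in the next. This gives $V_1\lesssim D\kappa/N$ and $V_2\lesssim D\kappa^3/N$.

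**Theorem 3 (Restricted-Growth Graphs).**

*(a) On every graph in $\mathcal G(D,\kappa)$, the resampled two-scale design with $\ell=\lceil\kappa r\rceil$ has*
$$
R\lesssim\frac{D\kappa^2\,\tau\log(eNT)}{NT}.
$$

*(b) There is an absolute constant $\kappa_0$ such that the following holds for $\kappa_0\le\kappa\le D$ and $N\ge D\kappa^3$. There is an $N$-vertex graph in $\mathcal G(D,\kappa)$ on which, whenever $T\ge4\kappa\tau$, every spatial design and block length satisfy*
$$
R(\pi,\ell)\gtrsim\frac{D\kappa^2\,\tau}{NT\log^{3/2}\kappa}.
$$
*The bound also holds if the blocks form any random partition of $[T]$ into intervals, independent of the draws.*

Part (a) improves the factor $D^3\kappa^5$ in Corollary 7 of [10]. Every graph of maximum degree $D$ lies in $\mathcal G(D,D)$. So the worst-case rate of resampled designs in terms of degree alone is $\widetilde\Theta(D^3\tau/(NT))$, for $D\ge\kappa_0$, $N\ge D^4$ and $T\ge4D\tau$.

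### 3.3 Comparison with Unrestricted Designs

The *alternating design* makes one change to Definition 3. In block $j$, every coarse cluster receives the arm $j\bmod2$. The seeds and their coins are still redrawn in each block.

**Theorem 4.** *On every graph in $\mathcal G(D,\kappa)$, the alternating design with $\ell=r$ has $R\lesssim D\kappa\,\tau\log(eNT)/(NT)$. On the graph of Theorem 3(b), under the same conditions, every non-adaptive design has $R\gtrsim D\kappa\,\tau/(NT\log\kappa)$.*

The spatial factor here is the one-period rate of [12]. On our hard graph, every assignment leaves at least one arm rarely exposed. Identically distributed blocks often make the same arm rare twice in a row, and alternation prevents this. Theorems 3 and 4 are proved in Appendix D.

**Remark.** We do not close the logarithmic gaps in Table 1, or the factor $D^2$ in its first row. The lower bounds of Theorems 1–3 concern designs whose block boundaries are common to all individuals.

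## 4 A Worked Example

The gain from longer blocks is visible at small cluster degrees. Take one individual with cluster degree $d$ and $Y_{it}\equiv1$. Use HT weights, and hold the radius $r$ and the block length $\ell\ge r$ fixed.

Let $I_j$ and $J_j$ be the values of $\omega^1_{it}-\omega^0_{it}$ in the interior and boundary rounds of block $j$. They have mean zero, and
$$
\mathbb EJ_j^2=2^{2d+1},\qquad
\mathbb EI_j^2=\mathbb EI_jJ_j=\mathbb EI_jJ_{j+1}=\mathbb EJ_jJ_{j+1}=2^{d+1}.
$$
All other pairs are independent. Therefore
$$
\lim_{T\to\infty}T\,\mathrm{Var}\Big(\frac1T\sum_t(\omega^1_{it}-\omega^0_{it})\Big)
=2^{d+1}\Big(\ell+2r+(2^d-1)\frac{r^2}\ell\Big).
$$
The minimum is at $\ell=r\sqrt{2^d-1}$. For $d=1$ this is $\ell=r$, in agreement with [2]. For $d=4$, the maximum cluster degree of the lattice design in [10], taking $\ell=4r$ instead of $\ell=r$ lowers this variance by 46%. For $d=8$, taking $\ell=16r$ lowers it by 87%.

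## References

1. N. Alon, S. Hoory, N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 2002.
2. I. Bojinov, D. Simchi-Levi, J. Zhao. Design and analysis of switchback experiments. *Management Science*, 2023.
3. G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 2005.
4. J. Y. Chen, G. Valiant, P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.
5. Q. Chen, B. Li, Y. Qin, J. Ma. COSTA: Covariance-optimized design and causal inference under network-temporal interference. arXiv:2609.02032.
6. D. Eckles, B. Karrer, J. Ugander. Design and analysis of experiments in networks: Reducing bias from interference. *Journal of Causal Inference*, 2017.
7. P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
8. Y. Hu. Spectral design of random-duration switchbacks. arXiv:2609.13698.
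9. Y. Hu, S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197.
10. S. Jia, N. Kallus, C. L. Yu. Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.
11. V. Kandiros, C. Harshaw, F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909.
12. V. Kandiros, C. Pipis, C. Daskalakis, C. Harshaw. The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.
13. V. Karwa, E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
14. P. Missault, L. Masoero, C. Delbé, T. Richardson, G. Imbens. Robust and efficient multiple-unit switchback experimentation. arXiv:2506.12654.
15. Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
16. T. Ni, I. Bojinov, J. Zhao. Design of panel experiments with spatial and temporal interference. SSRN 4466598, 2023.
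17. R. E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 1974.
18. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
19. J. Ugander, B. Karrer, L. Backstrom, J. Kleinberg. Graph cluster randomization: Network exposure to multiple universes. *KDD*, 2013.
20. J. Ugander, H. Yin. Randomized graph cluster randomization. *Journal of Causal Inference*, 2023.

## A Upper Bound Analysis

*Proof of Proposition 1.* It suffices to treat one arm $a$, and we drop the superscript. Put $m_{it}=\mathbb E[Y_{it}\mid W]$ and $y_{it}=\mathbb E[Y_{it}\mid W=a\mathbf 1]$. The error for this arm is $A_1+A_2+A_3$, where
$$
A_1=\frac1{NT}\sum_{i,t}(\omega_{it}-1)y_{it},\quad
A_2=\frac1{NT}\sum_{i,t}\omega_{it}(m_{it}-y_{it}),\quad
A_3=\frac1{NT}\sum_{i,t}\omega_{it}(Y_{it}-m_{it}).
$$
The first inequality in (1) shows that $k$-block weights satisfy $\sum_i\mathbb Ew_i^2\le N+N^2v_k\le2N^2v_k$. There are at most $T/\ell$ boundaries, so
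$$
Q:=\frac1{(NT)^2}\sum_{i,t}\mathbb E\omega_{it}^2\le\frac2T\Big(v_1+\frac r\ell v_2\Big).
$$

**Part I: Design error.** A block with $n_j$ interior rounds contributes to $A_1$, through those rounds, a centered term of variance at most $(n_j/T)^2v_1$. These terms are independent and $\sum_jn_j^2\le\ell T$.

Each boundary contributes a centered term of variance at most $(r/T)^2v_2$. Terms from non-consecutive boundaries are independent. Hence
$$
\mathbb EA_1^2\le\frac{2\ell v_1}T+\frac{6r^2v_2}{\ell T}.
$$

**Part II: Carryover.** If $\omega_{it}\ne0$, then $i$ is exposed to $a$ in all rounds from $\max\{1,t-r\}$ to $t$. If $t\le r$, this gives $m_{it}=y_{it}$. Otherwise, applying Assumption 3 $r$ times gives $|m_{it}-y_{it}|\le e^{-r/\tau}\le1/(NT)$. By Cauchy–Schwarz, $\mathbb EA_2^2\le Q$.

**Part III: State and observation noise.** Condition on $W$. Outcomes of different individuals are uncorrelated. For $t'>t$, the conditional mean of $\mu_{it'}$ given $S_{it}$ has range at most $e^{-(t'-t)/\tau}$. So $|\mathrm{Cov}(Y_{it},Y_{it'}\mid W)|\le e^{-(t'-t)/\tau}$.

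The conditional variances are at most $2$. Thus the conditional covariance matrix of $Y$ has absolute row sums at most $2+2\tau\le4\tau$, and $\mathbb EA_3^2\le4\tau Q$.

Since $1\le\tau\le r\le\ell$, all three terms obey the claimed bound. ∎

## B Lower Bound Analysis

We first bound the risk of a repeated sampling problem. We then embed that problem in the Markov model in two ways.

**Lemma 1 (Repeated Sampling).** *Fix $a$ and $k$. Let $\xi^1,\dots,\xi^M$ be independent $k$-tuples of independent draws from $\pi$. Let $O_m$ be the set of individuals exposed to $a$ throughout $\xi^m$. For unknown $y^1,\dots,y^M\in[0,1]^U$, an observer sees the tuples and the entries $y^m_i$ with $i\in O_m$. Then every estimator of $\frac1{MN}\sum_{m,i}y_i^m$ has worst-case MSE*
$$
\gtrsim\frac{V_k^a}{\max\{M,p^{-k}\}}.
$$

*Proof.* Write $\|x\|_C^2=x^\top Cx$. The maximum defining $v(w)$ is attained at a sign vector. So $N^2v(w)\le\max_C\mathbb E\|w-\mathbf 1\|_C^2$, where $C$ ranges over the compact convex set of correlation matrices.

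This objective is convex in $w$ and linear in $C$, and the weight systems form a convex set. By the minimax theorem [18], there is one correlation matrix $C$ such that
$$
\mathbb E\|w-\mathbf 1\|_C^2\ge N^2V_k^a\quad\text{for all $k$-block weights }w.\tag{6}
$$

Let $w^{\rm HT}$ be the HT weights, let $K=\mathbb E[w^{\rm HT}(w^{\rm HT})^\top]$, and let $\circ$ denote the entrywise product. The matrix $p^k\,C\circ K$ is positive semidefinite, with diagonal entries at most $1$. Raise these entries to $1$ and call the result $\Gamma$.

Draw $X^1,\dots,X^M\sim N(0,C)$ and $X^0\sim N(0,\Gamma)$ independently. Set $g^m=X^m+X^0$, and use the prior $y_i^m=\mathbb 1(g_i^m>0)$.

By Jensen's inequality we may assume that the estimator is not randomized. Fix the tuples, and project the error in $L^2$ onto the linear span of the Gaussian variables.

- Each $y_i^m$ projects to $c_0g_i^m$, for an absolute constant $c_0>0$.
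- The estimator is a function of the $g_i^m$ with $i\in O_m$. Its projection lies in their span, because any element of the Gaussian space orthogonal to them is independent of them.

So the projected error is $\frac{c_0}{MN}\sum_m\langle w^m-\mathbf 1,g^m\rangle$. Here $w^m$ depends on all the tuples and is supported on $O_m$. The Bayes risk is therefore at least
$$
\frac{c_0^2}{N^2}\Big[\frac1{M^2}\sum_m\mathbb E\|w^m-\mathbf 1\|_C^2+\mathbb E\Big\|\frac1M\sum_mw^m-\mathbf 1\Big\|_\Gamma^2\Big].
$$
Put $u(\xi)=\frac1M\sum_m\mathbb E[w^m\mid\xi^m=\xi]$ and $\delta=\mathbf 1-\mathbb Eu$. By Jensen's inequality, the bracket is at least
$$
J:=\tfrac1M\,\mathbb E\|u-\mathbf 1\|_C^2+\|\delta\|_\Gamma^2.
$$
Finally, $u+\delta\circ w^{\rm HT}$ is a system of $k$-block weights. So (6) gives
$$
N^2V_k^a\le2\,\mathbb E\|u-\mathbf 1\|_C^2+2\,\delta^\top(C\circ K)\delta\le2\max\{M,p^{-k}\}\,J.\qquad∎
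$$

**Hard instances.** Let $h=\lceil\tau\rceil$ and $\rho=e^{-1/\tau}$. The states are $0$ and $1$, and the initial state is $0$. An instance consists of *probes* that occupy disjoint intervals of rounds. Each probe has an arm $a$ and an unknown vector $y\in[0,1]^U$ with average $\bar y$. Unless stated otherwise, outcomes are $0$ and transitions lead to state $0$.

- A *flat probe* on an interval $I$ has outcome $y_i\,\mathbb 1(i\text{ is exposed to }a\text{ at }t)$ for $t\in I$. Its *weight* is $\gamma=|I|$.
- A *memory probe* starting at $s$ occupies rounds $s,\dots,s+2h-1$. It sets $S_{i,s+1}=1$ exactly when $i$ is exposed to $a$ at $s$. In its later rounds, state $1$ survives with probability $\rho$ if $i$ is exposed to $a$, and moves to $0$ otherwise. For $t\ge s+h$, its outcome is $y_iS_{it}\,\mathbb 1(i\text{ is exposed to }a\text{ at }t)$. Its weight is $\gamma=\sum_{j=h}^{2h-1}\rho^{j-1}\ge e^{-2}\tau$.

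The two rows of each kernel differ by at most $\rho$ in total variation, so Assumptions 1–3 hold. Each probe adds $\pm\gamma\bar y/T$ to $\Delta$, with the sign given by its arm.

The states do not depend on $y$. The data depend on an entry $y_i$ only if that entry is *revealed*. For a flat probe, this means that $i$ is exposed to $a$ at some round of $I$. For a memory probe, it means that $i$ is exposed to $a$ at all of $s,\dots,s+h$. In a lower bound we may therefore hand the revealed entries to the estimator.

*Proof of Proposition 2.* For (3), choose $a$ with $V_1^a=V_1$. Put a flat probe on each of the $M=\lfloor T/\ell\rfloor$ full blocks. Up to sign, $\Delta$ is $M\ell/T\ge1/2$ times the target of Lemma 1 with $k=1$. This proves (3).

For (4), choose $a$ with $V_2^a=V_2$. Let $n=\ell(1+\lceil2h/\ell\rceil)$, so that $\max\{2\ell,\ell+2h\}\le n\le4L$. Then $M=\lfloor T/n\rfloor$ satisfies $T/(8L)\le M\le T/L$.

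Start memory probes at the rounds $\ell+(m-1)n$, for $m=1,\dots,M$. They are disjoint and lie in $[T]$. Each starts in the last round of a block, so it reveals only individuals exposed in both that block and the next. These pairs of blocks are disjoint because $n\ge2\ell$.

Up to sign, $\Delta$ is $M\gamma/T\gtrsim\tau/L$ times the target of Lemma 1 with $k=2$. This proves (4). ∎

## C Analysis of Fixed Clusterings

We use two published facts.

- For $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ on at most $4D^g$ vertices [7].
- A graph with average degree $\bar d\ge2$ and girth at least $g$ has at least $(\bar d-1)^{\lfloor(g-1)/2\rfloor}$ vertices [1].

*Proof of Theorem 2.* Choose $g=O(D^2)$ with $(1+2/D)^{\lfloor(g-1)/2\rfloor}>(D+1)D4^D$. Let $G$ be any $D$-regular graph of girth at least $g$. The first fact provides one of the stated size. By the second fact,
$$
\text{every nonempty }S\text{ with }|S|\le(D+1)D4^D\text{ spans fewer than }(1+1/D)|S|\text{ edges.}\tag{7}
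$$

Fix $\Pi$, and write $\mathcal N(C)=\bigcup_{i\in C}\mathcal N(i)$. For one-block weights, the sum $\sum_{i\in C}w_i$ has mean $|C|$ and vanishes with probability at least $1/2$. So its variance is at least $|C|^2$. Giving each cluster a random sign in Definition 2 shows that
$$
V_1\ge\frac1{N^2}\sum_{C\in\Pi}|C|^2.\tag{8}
$$

Also $|E_\Pi|\le\sum_C|\mathcal N(C)|^2\le(D+1)^2\sum_C|C|^2$. With (5) and (8), this gives $\lambda\le(D+1)2^{D+1}$. Since $p\ge2^{-(D+1)}$, we get $8\lambda/p^2\le64(D+1)2^{3D}\le2^{4D}$. So Theorem 1 applies, and it remains to show that $\sqrt{V_1V_2}\gtrsim2^{3D/2}/N$.

If $\sum_C|C|^2\ge4^DN$, this follows from (8) and $V_2\ge V_1$. Otherwise, fewer than $N/D$ vertices lie in clusters larger than $D4^D$.

Let $C$ be a cluster of size at most $D4^D$. By (7) applied to $C$, at least $(D-1-1/D)|C|$ edges meet $C$. They all lie within $\mathcal N(C)$, so (7) applied to $\mathcal N(C)$ gives
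$$
|\mathcal N(C)|\ge\frac{D-1-1/D}{1+1/D}\,|C|\ge(D-2)|C|.
$$
Hence
$$
\sum_id_\Pi(i)=\sum_C|\mathcal N(C)|\ge(D-2)(1-1/D)N\ge(D-3)N.
$$
By (1) and Jensen's inequality, $V_k\ge(2^{k(D-3)}-1)/N$ for $k=1,2$. ∎

## D Analysis of Restricted-Growth Graphs

### D.1 Upper Bounds

For a nonnegative random vector $w$ with $\mathbb Ew_i=1$, put
$$
s(w)=\frac1N\sum_{i,j}(\mathbb Ew_iw_j-1)_+,\qquad q(w)=\max_i\mathbb Ew_i^2.
$$
Splitting $y$ into its positive and negative parts shows that $v(w)\le4s(w)/N$. For independent $w$ and $w'$,
$$
s(w\circ w')\le s(w)q(w')+s(w'),\qquad q(w\circ w')\le q(w)q(w').\tag{9}
$$
The first inequality follows from $xx'-1=(x-1)x'+(x'-1)$ and $0\le\mathbb Ew_i'w_j'\le q(w')$.

Let $\beta=(D+1)\kappa$. Then $|B_2(i)|\le\beta$, $|B_3(i)|\le\kappa\beta$ and $\eta=1/(2\beta)$. Give every vertex a fine coin and a coarse coin, whether or not its clusters are empty. Fix an arm $a$. Define $e_i$, $f_i$ and $g_i$ as the indicators of the following events, each divided by its probability.

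- $e_i$: there is no seed in $B_2(i)$.
- $f_i$: vertex $i$ is the only seed in $B_2(i)$, and its fine coin is $a$.
- $g_i$: the top-ranked vertex of $B_3(i)$ lies in $B_1(i)$, and its coarse coin is $a$.

If $f_i\ne0$, then all of $B_1(i)$ joins the fine cluster of $i$. Now suppose $e_ig_i\ne0$. Each $u\in B_1(i)$ has no seed in $B_1(u)$ and satisfies $B_1(i)\subseteq B_2(u)\subseteq B_3(i)$. So $u$ joins the coarse cluster of the top-ranked vertex of $B_3(i)$. Thus $f$ and $e\circ g$ are both one-block weights for arm $a$.

**Lemma 2.** *We have $s(e)\le\beta$, $q(e)\le2$, $s(f)\le9\beta$, $s(g)\le3\kappa\beta$ and $q(g)\le2\kappa^2$.*

*Proof.* Let $x_{ij}=|B_2(i)\cap B_2(j)|$. Then $\eta x_{ij}\le1/2$ and $\sum_jx_{ij}\le\beta^2$. The bounds for $e$ follow from
$$
\mathbb Ee_ie_j=(1-\eta)^{-x_{ij}}\le1+2\eta x_{ij}.
$$
For $j\ne i$, the moment $\mathbb Ef_if_j$ is $0$ if $j\in B_2(i)$, and equals $\mathbb Ee_ie_j$ otherwise. Also $\mathbb Ef_i^2\le4/\eta=8\beta$. Hence $s(f)\le9\beta$.

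Next, $\mathbb Eg_i^2=2|B_3(i)|/|B_1(i)|\le2\kappa^2$. Write $P=B_3(i)$ and $P'=B_3(j)$. Fix $c\in B_1(i)$ and $c'\in B_1(j)$, and consider the event that $c$ is top in $P$ and $c'$ is top in $P'$.

If $c=c'$, its probability is at most $1/|P|$. If $c\ne c'$, one of the two vertices must be top in $P\cup P'$, and that vertex must lie outside the other ball. Given this, the ranking of the other ball is uniform. So the probability is at most
$$
\frac1{|P\cup P'|}\Big(\frac1{|P|}+\frac1{|P'|}\Big)\le\frac1{|P||P'|}\Big(1+\frac{|P\cap P'|}{|P|}\Big).
$$
The coins contribute a factor $1/2$ in the first case and $1/4$ in the second. Summing over $c,c'$ and normalizing gives
$$
\mathbb Eg_ig_j\le1+\frac{|B_3(i)\cap B_3(j)|}{|B_3(i)|}+2\kappa^2\,\frac{|B_1(i)\cap B_1(j)|}{|B_1(i)|}.
$$
Summed over $j$, the last two terms are at most $\kappa\beta$ and $2\kappa^2(D+1)=2\kappa\beta$. ∎

*Proof of Theorem 3(a).* In interior rounds use $f$, for which $v\le36\beta/N$. Since $e$ and $g$ are independent, (9) gives $s(e\circ g)\le7\kappa\beta$ and $q(e\circ g)\le4\kappa^2$.

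In boundary rounds, multiply $f$ from the previous block by $e\circ g$ from the current block. By (9), the product has $s\le36\kappa^2\beta+7\kappa\beta\le43\kappa^2\beta$. Apply Proposition 1 with $v_1=36\beta/N$, $v_2=172\kappa^2\beta/N$ and $\ell=\lceil\kappa r\rceil$. ∎

*Proof of the upper bound in Theorem 4.* The vector $f$ is still a system of one-block weights. So is $e$, in blocks whose coarse clusters receive $a$. Exactly one of any two consecutive blocks is of this type.

In boundary rounds, multiply $e$ from that block by $f$ from the other. By (9), the product has $s\le19\beta$. Apply Proposition 1 with $v_1=36\beta/N$, $v_2=76\beta/N$ and $\ell=r$. ∎

### D.2 The Hard Graph

**Lemma 3.** *Let $k$ be a large enough integer, $\alpha=10\log k/k^2$ and $n\ge k^4$. There is a bipartite graph with sides $X$ and $H$ such that:*

- *$n/2\le|X|\le n$ and $|H|=n$;*
- *all degrees are at most $2k+1$;*
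- *any two disjoint subsets of $X$ of size at least $\alpha n$ have intersecting neighborhoods.*

*Proof.* Start with $n$ vertices in $X$, each of which picks $k$ independent uniform neighbors in $H$. Let $b=\lceil\alpha n\rceil\le2\alpha n$, and fix disjoint $A,A'\subseteq X$ of size $b$.

Each of the $bk$ picks from $A$ repeats an earlier one with conditional probability at most $2\alpha k$. So $A$ has fewer than $bk/2$ neighbors with probability at most $2^{bk}(2\alpha k)^{bk/2}\le2^{-bk}$. If $A$ has at least $bk/2$ neighbors, then $A'$ misses them all with probability at most $(1-\alpha k/2)^{bk}\le k^{-5b}$.

There are at most $(e/\alpha)^{2b}\le k^{4b}$ pairs $(A,A')$. For large $k$, the third property therefore fails with probability at most $1/4$.

Call $x\in X$ *bad* if one of its neighbors receives more than $2k$ picks from other vertices. By the Chernoff bound, this has probability at most $k(e/4)^k\le1/8$. So more than $n/2$ vertices are bad with probability at most $1/4$. Take an outcome in which neither failure occurs, and delete the bad vertices. ∎

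Given $\kappa$, $D$ and $N$ as in Theorem 3(b), put
$$
k=\lfloor\kappa/2\rfloor-1,\qquad \nu=\lfloor D/\kappa\rfloor,\qquad n=\lfloor N/(2\nu)\rfloor.
$$
Then $n\ge N/(4\nu)\ge\kappa^4/4\ge k^4$. For large $\kappa_0$,
$$
\alpha\le\tfrac18,\qquad\alpha^2n\ge1,\qquad\frac\nu N\ge\frac1{4n},\qquad n\le\frac{N\kappa}D.\tag{10}
$$

Replace each vertex of the graph in Lemma 3 by a clique of size $\nu$, and join adjacent cliques completely. Add isolated vertices to reach $N$. Degrees are less than $(2k+2)\nu\le D$. Balls of radius at least $1$ around clique vertices are blow-ups of balls in the bipartite graph, so they grow by a factor of at most $2k+2\le\kappa$. The resulting graph lies in $\mathcal G(D,\kappa)$.

The members of a clique share one neighborhood. For an assignment $z$, let $O_a(z)\subseteq X$ be the set of cliques exposed to $a$. The sets $O_0(z)$ and $O_1(z)$ are disjoint and have no common neighbor. Hence
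$$
\min\{|O_0(z)|,|O_1(z)|\}\le\alpha n\quad\text{for every }z.\tag{11}
$$

### D.3 Lower Bounds

**Lemma 4.** *Fix $X'\subseteq X$ with $|X'|\ge n/4$, a number $b\in[1,n/8]$, and a family of probes of weight $\gamma$. Under a given design, call a probe* hidden *if it reveals at most $b$ cliques of $X'$. Then the minimax risk of the design satisfies*
$$
R\gtrsim\frac{\gamma^2}{T^2\,b}\ \mathbb E[\text{number of hidden probes}].
$$

*Proof.* Independently for each probe, draw $\theta$ uniformly from $[0,1]$. Give the cliques of $X'$ independent $\mathrm{Ber}(\theta)$ values, each shared by the members of the clique. Set $y_i=0$ elsewhere.

Given the design's randomness and the revealed values, the probes remain independent. So the Bayes risk is at least $(\gamma/T)^2$ times the sum, over probes, of the expected posterior variance of $\bar y$.

After $o$ Bernoulli observations, the expected posterior variance of $\theta$ is $1/(6(o+2))$. A hidden probe has $o\le b$ and at least $n/8$ unrevealed cliques in $X'$. By the law of total variance and (10), its expected posterior variance is at least
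$$
\Big(\frac\nu N\cdot\frac n8\Big)^2\frac1{6(b+2)}\gtrsim\frac1b.\qquad∎
$$

*Proof of Theorem 3(b).* Let $Z\sim\pi$. By (11), there is an arm $a$ for which the event $F=\{|O_a(Z)|\le\alpha n\}$ has probability at least $1/2$. All probes will use this arm.

Put $q_x=\mathbb P(x\in O_a(Z)\mid F)$, so that $\sum_xq_x\le\alpha n$. The set $X'=\{x\in X:q_x\le4\alpha\}$ then has size at least $n/4$.

Two independent draws $Z,Z'$ both satisfy $F$ with probability at least $1/4$. Given that they do, the expected size of $O_a(Z)\cap O_a(Z')\cap X'$ is $\sum_{x\in X'}q_x^2\le4\alpha^2n$. By Markov's inequality,
$$
\mathbb P\big(|O_a(Z)\cap O_a(Z')\cap X'|\le8\alpha^2n\big)\ge\tfrac18.\tag{12}
$$

Let $\Lambda=\lceil\alpha^{-1/2}\rceil\le\kappa/2$ and $K=\lfloor(T-h)/(\Lambda h)\rfloor$. Since $T\ge4\kappa\tau\ge4\Lambda h$, we have $K\ge T/(2\Lambda h)$. Divide the first $K\Lambda h$ rounds into $K$ *epochs*, each made of $\Lambda$ consecutive *windows* of $h$ rounds. Call a window *cut* if it contains the last round of a block.

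**Case 1: the expected number of epochs with no cut window is at least $K/2$.** Put a flat probe on every epoch, and take $b=\alpha n$. An epoch with no cut window lies within one block. Given the partition, its probe is hidden with probability at least $1/2$. Lemma 4 gives
$$
R\gtrsim\frac{(\Lambda h)^2K}{T^2\,\alpha n}\gtrsim\frac{\tau}{T\alpha^{3/2}n}.
$$

**Case 2: otherwise.** The expected number of cut windows is at least $K/2$. So either the odd windows or the even windows account for at least $K/4$ of them in expectation. Start a memory probe at the first round of every window of that parity. These probes are disjoint and lie in $[T]$.

Take $b=8\alpha^2n$. If the window starting at $s$ is cut, then the rounds $s,\dots,s+h$ meet at least two blocks. Given the partition, its probe is hidden with probability at least $1/8$, by (12). Lemma 4 gives
$$
R\gtrsim\frac{\tau^2K}{T^2\,\alpha^2n}\gtrsim\frac{\tau}{T\alpha^{3/2}n}.
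$$

In both cases the claim follows, because (10) gives $1/(\alpha^{3/2}n)\gtrsim D\kappa^2/(N\log^{3/2}\kappa)$. ∎

*Proof of the lower bound in Theorem 4.* Fix any distribution of $W$. Place $\lfloor T/(2h)\rfloor\gtrsim T/\tau$ memory probes end to end. For the probe starting at $s$, use (11) to choose an arm $a$ with $\mathbb P(|O_a(W_{\cdot,s})|\le\alpha n)\ge1/2$. Lemma 4, with $X'=X$ and $b=\alpha n$, gives
$$
R\gtrsim\frac{\tau}{T\alpha n}\gtrsim\frac{D\kappa\,\tau}{NT\log\kappa}.\qquad∎
$$
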